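# The Simplex Method with Arbitrary Pivoting: A Characterization of Matroids and a Dichotomy for Some Block-Angular Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang [15] showed that on a matroid polytope the simplex method makes polynomially many nondegenerate steps, whichever improving edges are chosen, even for a fractional linear objective. That paper ends by asking which other polytopes behave in this way. We prove a converse. *In a class of independence systems closed under direct sums and truncation, all monotone paths have polynomial length if and only if every member is a matroid.* One member that is not a matroid forces paths of exponential length. This is a counterpart of the characterization of matroids by the greedy algorithm [5].

The converse comes from a classification of block-angular programs. Take $n$ copies of a fixed rational polytope $Q$, and link them by one equation with the same rational coefficients in every block, not constant on $Q$. In Section 2 we prove that the longest monotone path, over all right-hand sides and objectives, has either $\Theta(n^2)$ or $2^{\Theta(n)}$ edges. A finite test on the graph of $Q$ decides which case occurs, and the answer is the same for linear and for fractional objectives. Section 3 derives the characterization of matroids. Section 4 shows that a packing polytope with positive linking coefficients passes the test exactly when scaling by those coefficients makes it a polymatroid. If the linking function is constant on no edge, exactly the zonotopes pass.

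Section 5 extends the dichotomy to any fixed number of linking equations, provided that some vertex of the image of $Q$ under the linking map has a unique preimage. It also gives exponential paths on $3\times n$ transportation polytopes with unit demands, and on 0/1 polytopes whose edges change at most three coordinates.

The earlier results known to us concern individual families. Exponential paths go back to Klee and Minty [8]. Pak [11] found them on the Birkhoff polytope, which already rules out general matroid intersection. Blanchard, De Loera and Louveaux [2] found them on further combinatorial polytopes. They also bounded all monotone paths on zonotopes, and the *shortest* monotone paths on polytopes with few edge directions, such as transportation polytopes with a fixed number of rows. For related work see Topkis [14], Onn and Rothblum [10] and Black [1]. In local search for scheduling and cuts, exponential sequences of three-element moves were constructed in [12] and [9]. Those moves are not required to follow edges of a polytope.

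## 1 Introduction

Linear functions are written as row vectors, and $\chi_j$ is the $j$-th unit vector. Given a polytope $Q\subseteq\mathbf R^p$ and a $k\times p$ matrix $W$, we study the problem

$$\max\Big\{\frac{c_0+cx}{d_0+dx}:\ x\in P_n(b)\Big\},\qquad P_n(b):=\Big\{(x^1,\dots,x^n)\in Q^n:\ \sum_{i=1}^n Wx^i=b\Big\}. \tag{1}$$

This is a linear version of the $n$-fold programs of [4]. We call $x^i$ the $i$-th *block*. Its objective coefficients $c^i,d^i$ may depend on $i$. Denominators are always required to be positive on the feasible region.

**Assumption 1.1**

*$Q$ and $W$ are rational and fixed, and $W$ is not constant on $Q$. Constants in estimates in terms of $n$ may depend on $Q$ and $W$.*

An *edge vector* is the difference of two adjacent vertices. An edge of $Q$ is *flat* if $W$ is constant on it.

As in Sections 3 and 4 of [15], a step of the simplex method is a move to any adjacent vertex with a strictly better objective value. Degenerate pivots are not counted. A sequence of such steps is a *monotone path*.

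**Definition 1.2 (Height)**

The *height* $h(P)$ of a polytope $P$ is the largest number of edges in a monotone path, over all linear objectives. The *fractional height* $h^*(P)$ is defined likewise with fractional linear objectives. For problem (1), put

$$H(n):=\max_b h(P_n(b)),\qquad H^*(n):=\max_b h^*(P_n(b)).$$

A face of $P$ has height at most $h(P)$. For upper bounds we use the following notion, which isolates the treatment of fractional objectives in [15].

**Definition 1.3 (Parametric path)**

A sequence $x_0,\dots,x_T$ of successively adjacent vertices is a *parametric path* if there are $c,d$ and numbers $\gamma_1\le\dots\le\gamma_T$ such that

$$(c-\gamma_td)(x_t-x_{t-1})>0,\qquad t=1,\dots,T.$$

Let $\ell(P)$ be the supremum of the lengths of parametric paths on $P$.

**Lemma 1.4**

*For polytopes $P,P'$ the following hold:*

1) $h(P)\le h^*(P)\le\ell(P)<\infty$;

2) $\ell(P\times P')\le\ell(P)+\ell(P')$;

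3) *if $P$ is a linear image of $P'$, then $\ell(P)\le\ell(P')$.*

**Proof**

1) On a monotone path, let $\gamma_t$ be the objective value at $x_{t-1}$. The function $c_0+cx-\gamma_t(d_0+dx)$ is zero at $x_{t-1}$ and positive at $x_t$, so the path is parametric. If $P$ has $E$ edges, the $\gamma$-axis splits into at most $2E+1$ points and intervals on which $c-\gamma d$ has a constant sign on every edge vector. The steps belonging to one piece repeat no vertex. Hence $\ell(P)$ is finite.

2) Every step moves one factor, and the steps in each factor form a parametric path.

3) Pull $c,d$ back to $P'$. Suppose we are at a vertex above $x_{t-1}$. The preimage of $[x_{t-1},x_t]$ is a face, on which $c-\gamma_td$ is maximized exactly above $x_t$. So a monotone path of positive length leads to a vertex above $x_t$. Concatenate these paths. □

**Lemma 1.5**

$\lfloor n^2/4\rfloor\le H(n)\le H^*(n)\le 2^{O(n)}.$

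**Proof**

The number of vertices of $P_n(b)$ is at most the number of faces of $Q^n$, which gives the upper bound.

For the lower bound we use the uniform matroid example of [15]. Confine all blocks to one nonflat edge. For suitable $b$ this gives a face affinely isomorphic to $\{y\in[0,1]^n:\sum y_i=\lfloor n/2\rfloor\}$. Maximize $\sum iy_i$, starting with all ones on the left. Moving a one to an empty position immediately to its right is an improving edge, and this can be done $\lfloor n/2\rfloor\lceil n/2\rceil$ times. □

## 2 Programs with One Linking Constraint

In this section $W$ is a single row $w$, scaled to be integer on the vertices of $Q$. A linear function $c$ is *generic* if it is nonzero on every edge vector of $Q$.

**Definition 2.1 (Pump)**

Let $c$ be generic. A step from a vertex $u$ of $Q$ to an adjacent vertex $v$ is *admissible* if the edge is not flat, or if $cv>cu$. Its *gain* is

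$$|w(v-u)|\cdot\operatorname{sgn}\,c(v-u).$$

A *pump* is a closed walk of admissible steps with positive total gain. The pair $(Q,w)$ is *balanced* if no generic $c$ has a pump.

Admissibility and gains depend only on the orientation that $c$ induces on the graph of $Q$. Thus balance is decided by finitely many searches for a positive cycle. The next theorem is our main result.

**Theorem 2.2**

*Consider problem (1) with one linking constraint, under Assumption 1.1.*

1) *If $(Q,w)$ is balanced, then $H(n)$ and $H^*(n)$ are $\Theta(n^2)$.*

2) *Otherwise $H(n)$ and $H^*(n)$ are $2^{\Theta(n)}$. Paths of length $2^{\Omega(n)}$ for a linear objective occur for some $b\in\mathbf Z$, and also for some $b\in\mathbf Z+\frac12$.*

When $b\in\mathbf Z+\frac12$, the linking hyperplane contains no vertex of $Q^n$. If $Q$ is simple, then $P_n(b)$ is simple too, so the long paths do not depend on degeneracy.

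We prove the theorem through six lemmas. The first three give the quadratic bound.

**Lemma 2.3**

*The pair $(Q,w)$ is balanced if and only if every generic $c$ has a* potential. *This is a function $\varphi$ on the vertices of $Q$ such that, for adjacent $u,v$ with $cv>cu$,*

$$\varphi(v)-\varphi(u)\ \begin{cases}=|w(v-u)|&\text{if the edge is not flat},\\ \ge0&\text{if the edge is flat}.\end{cases}\tag{2}$$

**Proof**

A nonflat edge is admissible in both directions, with opposite gains. So (2) says exactly that $\varphi$ increases by at least the gain on every admissible step. This excludes pumps. Conversely, if there is no pump, let $\varphi(v)$ be the largest gain of an admissible walk ending at $v$. □

Extend each potential affinely along the edges. Let $D$ be the set of directions $z$ of nonflat edges, normalized by $wz=1$. Within an edge of direction $z\in D$ we have

$$\varphi(x+\delta z)-\varphi(x)=\delta\operatorname{sgn}(cz).\tag{3}$$

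A step on $P_n(b)$ can move a block across a two-dimensional face of $Q$. Potentials control these steps as well.

**Lemma 2.4**

*Let $\varphi$ be a potential for $c$, and let $G$ be a two-dimensional face of $Q$ on which $w$ is not constant. If $y,y'$ are boundary points of $G$ with $wy=wy'$ and $cy<cy'$, then $\varphi(y)\le\varphi(y')$.*

**Proof**

The functions $w$ and $c$ are affine coordinates on $G$. In these coordinates,

$$G=\{(\tau,\eta):\ \tau_0\le\tau\le\tau_1,\ \alpha(\tau)\le\eta\le\beta(\tau)\},$$

with $\alpha$ convex and $\beta$ concave. Put $\Delta(\tau):=\varphi(\tau,\beta(\tau))-\varphi(\tau,\alpha(\tau))$. This function is continuous and piecewise linear, and (3) gives

$$\Delta'=\operatorname{sgn}\beta'-\operatorname{sgn}\alpha'.$$

The right side is nonincreasing, so $\Delta$ is concave. At $\tau_0$ and at $\tau_1$, the two boundary points either coincide or are the ends of a flat edge. By (2), $\Delta\ge0$ at both ends. Hence $\Delta\ge0$ throughout. □

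**Lemma 2.5**

*If $(Q,w)$ is balanced, then $\ell(P_n(b))=O(n^2)$, uniformly in $b$.*

**Proof**

Let $b$ vary strictly between two consecutive integers. The linking hyperplane then always crosses the same faces of $Q^n$. Each edge vector of $P_n(b)$ varies continuously within a fixed line and never vanishes, so parametric paths are preserved. We may therefore assume $b\in\frac12\mathbf Z$.

At a vertex of $P_n(b)$, all blocks are at vertices of $Q$, except possibly one which lies on an edge. Consequently $wx^i\in\frac12\mathbf Z$ for every $i$.

An edge of $P_n(b)$ is the intersection of the linking hyperplane with a face of $Q^n$ of dimension at most two. Such a face is an edge or a two-dimensional face in one block, or a product of edges in two blocks. Hence every step has one of two forms.

*Form I.* One block moves, keeping its $w$-value, along a flat edge or across a face as in Lemma 2.4.

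*Form II.* Two blocks move within nonflat edges, one by $\delta z$ and the other by $-\delta z'$, where $z,z'\in D$ and $\delta\ge\frac12$.

Take a parametric path $x_0,\dots,x_T$, and put $c_t^i:=c^i-\gamma_td^i$. There are $M:=n|D|$ pairs $(i,z)$ with $z\in D$. Call $c_t^iz$ the *slope* of $(i,z)$ at time $t$. After a small perturbation of $c$, at every time the $M$ slopes are distinct and all $c_t^i$ are generic.

For $1\le r<M$, choose $\theta_{t,r}$ strictly between the $r$-th and the $(r+1)$-st smallest slope at time $t$. Then $c_t^i-\theta_{t,r}w$ is generic. Fix one potential for each orientation induced by a generic function. We may assume that all of them take values in $[0,K]$, for a constant $K$. Let $\varphi_{t,r,i}$ be the one belonging to $c_t^i-\theta_{t,r}w$, and set

$$\Phi_t(x):=\sum_{r=1}^{M-1}\sum_{i=1}^n\varphi_{t,r,i}(x^i)\ \in[0,KnM].$$

If step $t$ has Form I, it improves each of the functions $c_t^i-\theta_{t,r}w$ in the moving block. By (2) and Lemma 2.4, $\Phi_t(x_t)\ge\Phi_t(x_{t-1})$.

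If it has Form II, the slope $\sigma$ of the rising block exceeds the slope $\sigma'$ of the falling block. By (3),

$$\Phi_t(x_t)-\Phi_t(x_{t-1})=\delta\sum_r\big(\operatorname{sgn}(\sigma-\theta_{t,r})-\operatorname{sgn}(\sigma'-\theta_{t,r})\big)\ge2\delta\ge1.$$

Next we count the triples $(t,r,i)$ with $\varphi_{t,r,i}\ne\varphi_{t+1,r,i}$. There are two possible causes.

a) The sign of $c_t^i$ changes on a flat edge. An affine function of $\gamma$ changes sign at most once. So this happens $O(n)$ times, each accounting for fewer than $M$ triples.

b) The rank of a slope of block $i$ passes from at most $r$ to more than $r$, or conversely. Two slopes change their order at most once. So the absolute changes of all ranks add up to at most $M(M-1)$.

There are therefore $O(n^2)$ such triples. The number of Form II steps is at most

$$\sum_{t=1}^T\big(\Phi_t(x_t)-\Phi_t(x_{t-1})\big)\le KnM+\sum_{t=1}^{T-1}\big(\Phi_t(x_t)-\Phi_{t+1}(x_t)\big)=O(n^2).$$

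Finally, the Form II steps involving a block divide the Form I steps of that block into runs. There are $O(n^2)$ runs in all. Each is a parametric path on one of the finitely many nonempty polytopes $\{x\in Q:wx=\tau\}$ with $\tau\in\frac12\mathbf Z$. By Lemma 1.4, its length is bounded by a constant. □

We turn to the lower bound. The next lemma holds for any number of linking constraints.

**Lemma 2.6**

*Let $x\ne y$ be vertices of $Q^n$ lying in $P_n(b)$, and let $c$ be a linear objective. Suppose there is a row vector $\pi$ such that, whenever $x^i\ne y^i$, these two points are adjacent in $Q$ and*

$$(c^i-\pi W)(y^i-x^i)>0.$$

*Then $P_n(b)$ has a monotone path from $x$ to $y$.*

**Proof**

The product $F$ of the segments $[x^i,y^i]$ is a face of $Q^n$, so $F\cap P_n(b)$ is a face of $P_n(b)$. On this face the objective differs by a constant from the function with blocks $c^i-\pi W$. Its unique maximizer is therefore $y$. From any vertex of a polytope, some monotone path leads to a maximizer. □

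For one constraint, we use the lemma as follows. The *slope* of block $i$ along a nonflat edge vector $e$ is $c^ie/we$. In an *exchange*, some blocks traverse nonflat edges upwards (increasing $w$) and others downwards, with total change zero, and every rising slope exceeds every falling slope. Taking $\pi$ between the two groups of slopes shows that each exchange is realized by a monotone path.

**Lemma 2.7**

*If $(Q,w)$ is not balanced, then $h(P_n(b))\ge2^{\Omega(n)}$ for suitable integers $b$.*

**Proof**

Take a pump $v_0,v_1,\dots,v_m=v_0$ for a generic $c$. Scale $c$ and choose $\varepsilon\in(0,1)$ so that the slopes of all nonflat steps have absolute value in $(\varepsilon,1)$.

Let $A^+$ and $A^-$ be the sums of $|we|$ over the rising steps $e$ of positive and of negative slope. Define $B^+$ and $B^-$ likewise for the falling steps. The walk is closed and has positive gain, so

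$$A^++A^-=B^++B^-,\qquad A^+-A^--B^++B^->0.$$

Hence

$$\rho:=A^+-B^+=B^--A^-$$

is a positive integer. Put $a:=A^-+B^++1$, $a':=a+\rho$ and $C:=2a^2+a'$.

*The instance.* Fix a nonflat edge $f$, and let $\lambda$ be the difference of $w$ between its upper and lower ends. A *cell of price $\theta$* is a block with objective $\theta w$ that we keep on $f$. It is *full* at the upper end and *empty* at the lower end.

For $j=0,\dots,J$, take a set $L_j$ of $C$ cells of price $-\varepsilon^j$ and a set $U_j$ of $C$ cells of price $\varepsilon^j$. For $j<J$, take also $\lambda$ *pump blocks* with objective $\varepsilon^jc$, placed at $v_0$. Their slopes along the pump have absolute value in $(\varepsilon^{j+1},\varepsilon^j)$.

Between rounds, the number of full cells in $L_j$ will equal the number of empty cells in $U_j$. Denote this number by $q_j$. Initially $q_0=2a^2$ and all other $q_j$ are zero. This initial point determines the integer $b$.

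*A round at level $j<J$.* The $\lambda$ pump blocks of level $j$ go once around the pump together. Flat steps are improving and need no partner. A nonflat step $e$ is offset by $|we|$ cells, as follows.

| Step | Slope | Cells used | Their price | Total in the round |
|---|---|---|---|---|
| rising | positive | emptied in $U_{j+1}$ | $\varepsilon^{j+1}$ | $B^++\rho$ |
| falling | positive | filled in $U_j$ | $\varepsilon^j$ | $B^+$ |
| rising | negative | emptied in $L_j$ | $-\varepsilon^j$ | $A^-$ |
| falling | negative | filled in $L_{j+1}$ | $-\varepsilon^{j+1}$ | $A^-+\rho$ |

In each row the rising blocks have the larger slope, so each such move is an exchange. Two more exchanges finish the round. We transfer the contents of $a-A^-$ cells from $L_j$ to $L_{j+1}$, and the contents of $a-B^+$ cells from $U_{j+1}$ to $U_j$.

The pump blocks are now back at $v_0$, and the effect of the round is

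$$q_j\mapsto q_j-a,\qquad q_{j+1}\mapsto q_{j+1}+a'.\tag{4}$$

Each of the four sets of cells is only filled or only emptied during the round. So the round is possible whenever $q_j\ge a$ and $q_{j+1}+a'\le C$.

*A round at level $J$* transfers the contents of $a$ cells from $L_J$ to $U_J$. It lowers $q_J$ by $a$.

*The count.* Always perform a round at the largest level $j$ with $q_j\ge a$. If $j<J$, then $q_{j+1}<a$, so the round is possible. The objective increases, so the process stops, and at that point every $q_j<a$.

Let $N_j$ be the number of rounds at level $j$. Then $N_0=2a$, and (4) gives $a'N_j-aN_{j+1}<a$. Since $a'\ge a+1$, induction yields $N_j\ge2a$ and

$$N_{j+1}>\Big(1+\frac1a\Big)N_j-1\ge\Big(1+\frac1{2a}\Big)N_j.$$

Every round contains at least one edge, and each level uses a constant number of blocks. We can thus take $J=\Theta(n)$, keeping any unused blocks at a vertex. □

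**Lemma 2.8**

*Lemma 2.7 also holds with $b\in\mathbf Z+\frac12$.*

**Proof**

Add one cell $X$ of price $0$. Place it at position $\frac12$, where positions on $f$ are measured by $w$ from the lower end. Flat steps of single blocks are still edges.

In every exchange of a round at level $j$, the rising slopes exceed $-\varepsilon^j$ and the falling slopes are below $\varepsilon^j$. To perform such an exchange, take one further full cell $Y\in L_j$ and one further empty cell $Z\in U_j$, and proceed as follows.

1) Fill $X$ from $Y$. This leaves $Y$ at position $\frac12$.

2) List the falling blocks with $Y$ in front, and the rising blocks with $Z$ at the end. Repeatedly move the first unfinished block of each list, at equal rates in $w$, until one of the two reaches the end of its edge. When the falling list is finished, the exchange is complete, $Y$ is empty, and $Z$ is at position $\frac12$.

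3) Fill $Z$ from $X$. This returns $X$ to position $\frac12$.

Each move is improving. It moves two blocks within edges while all others are at vertices, and at both of its ends one of the two is at a vertex. Hence it traverses an edge of $P_n(b)$. The only side effect of the procedure is to lower $q_j$ by one.

Suppose that a round at a level $j<J$ contains $\nu$ exchanges, and put $\mu:=\nu+1$. Use $\mu$ times as many pump blocks, and $\mu$ times as many cells in each exchange. Then (4) holds with $a$ replaced by $\mu a+\nu$ and $a'$ replaced by the larger integer $\mu a'$. At level $J$, use one exchange of $\mu a+\nu-1$ cells. Define $C$ and $q_0$ from the new constants. The count in Lemma 2.7 now applies unchanged. □

Theorem 2.2 follows from Lemmas 1.4, 1.5, 2.5, 2.7 and 2.8. □

**Remark**

The same dichotomy holds for a linking inequality $\sum wx^i\le b$. The lower bounds persist because $P_n(b)$ is a face. For the upper bound, we may assume $b\le n\max_Qw$. Give each block a slack variable in $[0,\max_Qw-\min_Qw]$. The enlarged block is balanced, because potentials can be added over products. Now project out the slacks and apply Lemma 1.4.

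## 3 Matroid Programming

An *independence system* is a nonempty family of subsets of a finite ground set that is closed under taking subsets. Its polytope is the convex hull of the incidence vectors of its members. It is a *matroid* if, for any members $I,I'$ with $|I|<|I'|$, some element of $I'\setminus I$ can be added to $I$.

The *direct sum* of two systems, placed on disjoint copies of their ground sets, consists of the unions of one member from each. The *truncation* at $r$ keeps the members of size at most $r$. Both operations preserve matroids.

The positive direction is Zhang's theorem [15, Theorem 3.2]. We include a short form of its argument; a similar rank potential is used in [12].

**Lemma 3.1**

*If every edge of a 0/1 polytope $P\subseteq\mathbf R^N$ changes at most two coordinates, then $h^*(P)=O(N^4)$.*

**Proof**

Consider a parametric path, and put $g_j:=c_j-\gamma d_j$. The $\gamma$-axis splits into $O(N^2)$ points and intervals on which all $g_j$ and all $g_j\pm g_{j'}$ have constant signs. On one such piece, replace each nonzero $g_j$ by its sign times the rank of $|g_j|$ among the distinct nonzero absolute values. This preserves the sign on every edge vector. The new objective is integer on the vertices and has range at most $N^2$. So the piece contains at most $N^2$ steps. □

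Edges of matroid polytopes change at most two coordinates ([13], [15]), so the lemma applies to them.

**Theorem 3.2**

*Let $\mathcal C$ be a class of independence systems closed under direct sums and truncation, and let $N$ denote the size of the ground set. The following are equivalent:*

1) *every member of $\mathcal C$ is a matroid;*

2) *the polytopes of $\mathcal C$ have fractional height bounded by a polynomial in $N$;*

3) *the polytopes of $\mathcal C$ have height $2^{o(N)}$.*

*In fact, if an independence system is not a matroid, then the polytope of some truncation of the direct sum of $n$ copies has height $2^{\Omega(n)}$, with an absolute constant in the exponent.*

**Proof**

Lemma 3.1 shows that 1) implies 2), and clearly 2) implies 3). It remains to prove the last assertion.

We first make a standard reduction. Choose members $I,I'$ violating the matroid axiom, with $|I\setminus I'|$ minimal. There is an element $\alpha\in I\setminus I'$. Put $R:=I\setminus\{\alpha\}$. By minimality, we can augment $R$ from $I'$ twice, by elements $\beta$ and $\beta'$. Thus $R\cup\{\alpha\}$ and $R\cup\{\beta,\beta'\}$ are members, whereas $R\cup\{\alpha,\beta\}$ and $R\cup\{\alpha,\beta'\}$ are not.

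Fix the coordinates in $R$ at one, and those outside $R\cup\{\alpha,\beta,\beta'\}$ at zero. The resulting face is the square pyramid

$$Q=\operatorname{conv}\{0,\ \chi_\beta,\ \chi_{\beta'},\ \chi_\beta+\chi_{\beta'},\ \chi_\alpha\}$$

with apex $\chi_\alpha$. Let $w$ be the sum of the three coordinates, and take $c_\alpha=3$ and $c_\beta=c_{\beta'}=1$. This $c$ is generic. The closed walk

$$0\ \to\ \chi_\beta\ \to\ \chi_\beta+\chi_{\beta'}\ \to\ \chi_\alpha\ \to\ 0$$

has no flat step, and its gains are $1,1,1,-1$. It is a pump. By Theorem 2.2, $P_n(b)$ has height $2^{\Omega(n)}$ for some integer $b$.

Every edge of $Q$ changes $w$ by at most one. Hence all vertices of $P_n(b)$ are vertices of $Q^n$. It follows that $P_n(b)$ is a face of the polytope of the $n$-fold direct sum truncated at $b+n|R|$. □

Zhang asks in particular about the intersection of two matroids. Exponential paths appear already when a partition matroid is given one quota.

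**Corollary 3.3**

*There are pairs of partition matroids on $4n$ elements, one of them with only two classes, whose common base polytope has height $2^{\Omega(n)}$.*

**Proof**

Let $Q=\operatorname{conv}\{\chi_1,\dots,\chi_4\}$ and $wx=x_3+x_4$. For $c=(1,3,2,4)$, the walk $\chi_1,\chi_3,\chi_2,\chi_4,\chi_1$ is a pump. For integer $b$, the vertices of $P_n(b)$ select one element from each block, with exactly $b$ of the selected elements having index 3 or 4. Apply Theorem 2.2. □

## 4 Polymatroid and Zonotope Blocks

We now identify the balanced pairs in two settings. A *packing polytope* is a full-dimensional polytope $Q\subseteq\mathbf R^p_+$ such that $0\le y\le x\in Q$ implies $y\in Q$. A *polymatroid* is a polytope $\{x\ge0:\sum_{j\in A}x_j\le f(A)\text{ for all }A\}$, where $f$ is nondecreasing and submodular and $f(\emptyset)=0$.

We use the following known characterization ([15, Theorem 4.9]; see also [13] and [6]). *A polytope in $\mathbf R_+^p$ containing $0$ is a polymatroid if and only if each edge is parallel to some $\chi_j$ or some $\chi_j-\chi_{j'}$.*

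**Theorem 4.1**

*Let $Q$ be a packing polytope, and let all coefficients $w_j$ be positive. Then $(Q,w)$ is balanced if and only if $\{(w_1x_1,\dots,w_px_p):x\in Q\}$ is a polymatroid.*

**Proof**

After scaling the coordinates, we may assume $wx=\sum x_j$. If $Q$ is a polymatroid, then $\varphi(x)=\sum_j\operatorname{sgn}(c_j)x_j$ satisfies (2) on both kinds of edges.

Conversely, suppose $(Q,w)$ is balanced. For generic $c$, take a potential with $\varphi(0)=0$, and put $\psi_c(v):=(\varphi(v)+wv)/2$. From (2) we obtain two facts.

a) Along a rising edge vector $e$, the function $\psi_c$ increases by $we$ if $ce>0$, and stays constant otherwise.

b) Along any step that increases $c$, the function $\psi_c$ does not decrease.

The origin is the unique minimizer of $w$, so every vertex is reached from it by rising edges. By a), $\psi_c\ge0$.

Let $e=v-u$ be a rising edge vector, and suppose $e_j<0$ for some $j$. Choose a generic $c$ with all coefficients negative, and with $c_j$ so negative that $ce>0$. By a), $\psi_c(v)>0$. But $0$ is the unique maximizer of $c$, so a monotone path leads from $v$ to $0$. Then b) gives $\psi_c(v)\le0$, a contradiction.

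Thus $u\le v$, and the box $\{x:u\le x\le v\}$ lies in $Q$. Its center lies on the face $[u,v]$, so the whole box lies in that face. Hence $e$ is parallel to a unit vector. Following rising edges from the origin, we now obtain

$$\psi_c(v)=\sum_{j:\,c_j>0}v_j.$$

Finally, let $e$ be a flat edge vector, and suppose it has two negative coordinates $e_j,e_{j'}$. Choose a generic $c$ whose only positive coefficient is $c_j$, with $c_{j'}$ so negative that $ce>0$. Then $\psi_c$ changes by $e_j<0$ along $e$, contrary to b). The same argument applies to $-e$. Since $we=0$, the vector $e$ is parallel to a difference of two unit vectors. So $Q$ is a polymatroid. □

A *zonotope* is a Minkowski sum of segments. A polytope is a zonotope if and only if all its two-dimensional faces are centrally symmetric [3].

**Theorem 4.2**

*If $Q$ has no flat edge, then $(Q,w)$ is balanced if and only if $Q$ is a zonotope.*

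**Proof**

Let $Q$ be a translate of $\sum_j[0,z_j]$, with pairwise nonparallel $z_j$. Each vertex corresponds to a unique subset of the generators, and each edge adds or removes one generator. The sum of $|wz_j|\operatorname{sgn}(cz_j)$ over this subset is a potential.

Conversely, let $(Q,w)$ be balanced, and consider the boundary cycle of a two-dimensional face. It is admissible in both directions, so its gain is zero for every generic $c$. Fix an edge vector $e$ of the cycle. Choose two generic functions whose signs differ exactly on the edges parallel to $e$. Comparing their gains shows that the steps of the cycle parallel to $e$ sum to zero. Thus every side of the polygon has an opposite parallel side of equal length, and the polygon is centrally symmetric. □

**Remark**

There are other balanced pairs. Let $Q$ be a pyramid with apex $u$ over any base on which $w$ is constant. Then $\varphi(v)=|w(v-u)|\operatorname{sgn}c(v-u)$ is a potential.

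## 5 Programs with Several Linking Constraints

Now $W$ may have any fixed number of rows. The *edge lines* of $(Q,W)$ are the distinct lines spanned by the vectors $We$, where $e$ is a nonflat edge vector. They are *independent* if their spanning vectors, one for each line, are linearly independent.

**Theorem 5.1**

*If the edge lines are dependent, then $h(P_n(b))\ge2^{\Omega(n)}$ for a right-hand side $b$ attained at a vertex of $Q^n$.*

**Proof**

Take a minimal dependent set of edge lines. It has $s\ge3$ members. Choose corresponding edge vectors $e_r$, suitably oriented, and positive integers $m_r$ such that the vectors $a_r:=m_rWe_r$ sum to zero. Up to scaling, this is their only linear dependence.

A *unit of type $r$ and value $\alpha$* consists of $m_r$ blocks on the edge of $e_r$, each with an objective satisfying $c^ie_r=\alpha/m_r$. The unit is *off* if all its blocks are at the tail of the edge, and *on* if all are at the head.

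Consider one unit of each type, with values $\alpha_r$ of sum $S$. The equations $\pi a_r=\alpha_r-S/s$ are solvable, because their right sides sum to zero. By Lemma 2.6, a monotone path can switch all these units on if $S>0$, and can switch them all off if $S<0$.

For $j=0,\dots,J$, let level $j$ consist of three units with values $0$, $3^{-j}$ and $2\cdot3^{-j}$, numbered $0,1,2$. They have type 1 for even $j$ and type 2 for odd $j$. Between operations exactly one unit of the level is on, and $q_j$ denotes its number.

For each $j<J$ and $q\in\{0,1\}$, provide auxiliary units, one of each type $3,\dots,s$, with total value $-(q+\frac56)3^{-j}$. They are initially off. When $q_j=q$ and $q_{j+1}=2$, we can perform the following operation.

1) Switch on unit $q+1$ of level $j$, unit $0$ of level $j+1$, and the auxiliary units. Their total value is $3^{-j}/6$.

2) Switch off unit $q$ of level $j$, unit $2$ of level $j+1$, and the auxiliary units. Their total value is $-3^{-j}/6$.

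This increases $q_j$ by one and resets $q_{j+1}$ to zero. At level $J$, we increase $q_J$ directly by Lemma 2.6, choosing $\pi a_r$ between the values of the two units involved.

Suppose $q_j=0$ and all later levels are at 2. Increase $q_j$, bring all later levels back to 2 recursively, and do this a second time. The number $T_j$ of operations satisfies $T_J=2$ and $T_j=2(1+T_{j+1})$. Hence $T_0>2^J$, while the number of blocks is $O(J)$. □

**Corollary 5.2**

1) *For suitable integer supplies, the $3\times n$ transportation polytope with unit demands has height $2^{\Omega(n)}$.*

2) *There are 0/1 polytopes in $\mathbf R^{3n}$ of height $2^{\Omega(n)}$, with at most $6n$ facets, in which every edge changes at most three coordinates.*

**Proof**

For 1), let $Q=\operatorname{conv}\{\chi_1,\chi_2,\chi_3\}$ and let $W$ be the identity. For 2), let $Q=[0,1]^3$ and $Wx=(x_1-x_3,\ x_2-x_3)$. In both cases there are three edge lines in a plane, and Theorem 5.1 supplies an integer $b$.

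In case 2), the linking matrix is totally unimodular, so $P_n(b)$ is a 0/1 polytope. It is cut from a cube by two equations, so each edge lies in a face of the cube of dimension at most three. □

Thus the number two in Lemma 3.1 cannot be raised. Moreover, the polynomial bounds of [2] on shortest monotone paths, for 0/1 polytopes with few edge directions, do not extend to longest paths.

**Definition 5.3**

The pair $(Q,W)$ is *pointed* if some vertex of $WQ$ has exactly one preimage in $Q$.

For example, this holds whenever $0\in Q\subseteq\mathbf R^p_+$ and $W$ is nonnegative with no zero column.

Suppose the pair is pointed and has independent edge lines, spanned by rational vectors $a_1,\dots,a_s$. Translate $Q$ so that the unique preimage is $0$. On $Q$ we can write

$$Wx=\sum_{r=1}^s(w^rx)\,a_r$$

with rational linear functions $w^r$. Every edge of $Q$ changes at most one $w^r$.

The edges of $WQ$ at its vertex $0$ lie on edge lines, and they generate a pointed cone containing $WQ$. After changing signs of the $a_r$, we therefore have $w^r\ge0$ on $Q$. The sum $w:=\sum_rw^r$ vanishes on $Q$ only at $0$. Define the faces

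$$Q_r:=\{x\in Q:\ w^tx=0\text{ for all }t\ne r\}.$$

**Lemma 5.4**

*In this situation, $Q=Q_1+\dots+Q_s$.*

**Proof**

For generic $c$, let $v(c)$ and $v_r(c)$ be the maximizers of $c$ on $Q$ and on $Q_r$. Fix $r$, and for $\tau\ge0$ let $F_\tau$ be the face of $Q$ maximizing $c-\tau(w-w^r)$.

An edge vector $e$ of $F_\tau$ has $(w-w^r)e\ne0$, since $ce\ne0$. Hence $w^re=0$, and $w^r$ is constant on $F_\tau$. As $F_{\tau'}\subseteq F_\tau$ for $\tau'$ near $\tau$, this constant does not depend on $\tau$. Comparing $\tau=0$ with large $\tau$ gives $w^rv(c)=w^rv_r(c)=wv_r(c)$. Therefore

$$wv(c)=\sum_rwv_r(c).\tag{5}$$

Now put

$$\delta(\tau):=\max_{Q}(c-\tau w)-\sum_r\max_{Q_r}(c-\tau w).$$

This function is continuous and piecewise linear. For all but finitely many $\tau$, the function $c-\tau w$ is generic, and (5) gives $\delta'(\tau)=0$. For large $\tau$ all the maxima are attained at $0$, so $\delta(\tau)=0$. Hence $\delta(0)=0$. The support functions of $Q$ and $\sum Q_r$ thus agree on a dense set, and the two polytopes are equal. □

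**Theorem 5.5**

*Let $(Q,W)$ be pointed and satisfy Assumption 1.1. If the edge lines are independent and every $(Q_r,w^r)$ is balanced, then $H(n)$ and $H^*(n)$ are $\Theta(n^2)$. Otherwise both are $2^{\Theta(n)}$.*

**Proof**

By Theorem 5.1 and Lemma 1.5, we may assume that the lines are independent. The linking equations of a nonempty $P_n(b)$ then have the form $\sum_iw^rx^i=b_r$ for $r=1,\dots,s$. Let $P_n^r(b_r)$ be the polytope of problem (1) for the pair $(Q_r,w^r)$.

By Lemma 5.4, $P_n(b)$ is the image of $\prod_rP_n^r(b_r)$ under summation. If all the pairs are balanced, Lemmas 1.4 and 2.5 give $H^*(n)=O(n^2)$.

If $(Q_r,w^r)$ is not balanced, take $b_t=0$ for $t\ne r$. Then $P_n(b)=P_n^r(b_r)$, and Theorem 2.2 gives exponential paths. Lemma 1.5 supplies the remaining bounds. □

**Corollary 5.6**

*In each of the following settings, $H(n)$ and $H^*(n)$ are $\Theta(n^2)$ if the stated condition holds, and $2^{\Theta(n)}$ otherwise.*

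1) *Let $Q$ be a packing polytope, and let $W$ be nonnegative with no zero column. Group the coordinates into classes $S_1,\dots,S_s$ of parallel columns, and write column $j\in S_r$ as $\omega_ja_r$ with $\omega_j>0$. The condition is that the $a_r$ are linearly independent and that $Q$, in the coordinates $\omega_jx_j$, is a product of polymatroids on $S_1,\dots,S_s$.*

2) *Let $Q$ have no flat edge. The condition is that the edge lines are independent and that $Q$ is a zonotope.*

**Proof**

1) The pair is pointed at $0$. The edges at $0$ show that each $a_r$ spans an edge line, and every edge line lies in the span of the $a_r$. So if the edge lines are independent, they are exactly these lines. Then $Q_r$ is the coordinate face on $S_r$, and the sum in Lemma 5.4 is a product. Conversely, a product over the classes has no further edge lines. Apply Theorems 4.1 and 5.5.

2) The preimage of a vertex of $WQ$ is a face without edges, so the pair is pointed. Faces and Minkowski sums of zonotopes are zonotopes. Apply Lemma 5.4 and Theorems 4.2 and 5.5. □

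**Remarks**

(1) The lower bounds concern the worst choice of improving edges. Particular pivoting rules may be fast on the same polytopes; see [7] and [2].

(2) Neither closure condition in Theorem 3.2 can be omitted. Direct sums of copies of one system have linear height, and the truncations of one system form a finite class.

(3) Our bounds for polymatroid blocks have constants depending on the block. Theorem 4.11 of [15] asserts a bound for all polymatroids in terms of the dimension alone, and we have not used it. Its proof relies on part 3) of Lemma 4.10 there, which fails for the vertices $\chi_1,\chi_2$ of $\{x\ge0:x_1+x_2+x_3\le1\}$.

(4) One case of problem (1) is not classified here: there are at least two edge lines, they are independent, and the pair is not pointed. We do not know whether a third growth rate can occur in that case.
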